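# Nearly Non-conservative Robust Tracking under Two Noise Bounds with LMIs of Quasi-polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case quadratic tracking from input-output data has an exact linear matrix inequality (LMI) formulation when the only uncertainty is noise in the recent data, subject to one quadratic bound. This paper treats two quadratic bounds, which arise when the historical data are noisy as well. We assume that the noise and the tracking error are affine in $q$ unknowns, as for plants with a finite impulse response or known poles, and that the consistent set is bounded. For every $\varepsilon\in(0,1/2]$, a randomized construction gives an LMI that certifies the worst-case cost of every input within a factor $1+\varepsilon$. Apart from one Schur complement block, its size is $\exp(O(\log^7(q/\varepsilon)))$, whatever the length or conditioning of the data. The design rests on a nearly lossless S-lemma of this size for the intersection of any two ellipsoids.

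**Keywords:** data-driven control, robust tracking, S-lemma, two-trust-region problem, sums of squares.

## 1. Introduction

Recorded trajectories can replace a model in prediction and control (Willems et al., 2005; Markovsky and Rapisarda, 2008). Xu et al. (2021a) use this to solve a min-max tracking problem in which the historical data are exact and the noise in the recent data obeys one quadratic bound. By the S-lemma, their LMI describes exactly which inputs guarantee which cost. They leave noisy historical data open. A second bound, on actuator disturbances, is considered in Xu et al. (2021b).

With two bounds the uncertainty set is an intersection of two ellipsoids, even if the unknowns enter linearly. The S-lemma then fails (Pólik and Terlaky, 2007), and the usual two-multiplier LMI can be arbitrarily conservative (Section 5).

Evaluating the worst case is now the two-trust-region, or Celis–Dennis–Tapia, problem. Bienstock (2016) solves it in polynomial time by an algebraic method, but this does not yield an LMI. Indeed, polynomial-time problems can require exponentially large semidefinite formulations (OpenAI, 2026). Beck and Eldar (2006) and Ai and Zhang (2009) identify instances where the basic relaxation is exact. Stronger relaxations are given by Burer and Anstreicher (2013, 2026) and Burer (2023). To our knowledge, the only LMIs known to make the gap arbitrarily small for all objectives come from gridding and from sum-of-squares hierarchies (Lasserre, 2001). Already for $\varepsilon=1/q$, the known bounds on their sizes are at least exponential in a power of $q$.

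We show that quasi-polynomial size suffices. The resulting design has three properties:

1. Every feasible point of the LMI is a valid worst-case guarantee.
2. The loss is at most a factor $1+\varepsilon$ for every input, so input constraints can be added freely.
3. The size does not depend on the length or conditioning of the data.

The result concerns what LMIs can express. It does not give a faster algorithm than Bienstock's.

The proof first cuts a sphere into a one-parameter family of slices, on each of which one multiplier suffices. The second multiplier need not depend smoothly on the slice. We replace it by a storage function that depends polynomially on the slice, at the price of a resolvent. Finally, one fixed set of auxiliary variables represents all such resolvents at once.

Several ingredients are adapted from other areas. The storage function uses the Fock space setting of noncommutative factorization (Popescu, 1995; McCullough, 2001) and the Schur complement proof of the Fejér–Riesz theorem (Dritschel, 2004). The auxiliary variables follow the pattern of derandomized squaring (Rozenman and Vadhan, 2005) and recursive tensor sketches (Ahle et al., 2020). The slicing was suggested by the work of Martínez (1994) on local minimizers on spheres and of Blekherman and Dunbar (2024) on three quadrics.

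Section 2 collects preliminaries and Section 3 states the problem. Section 4 derives the LMI. Section 5 gives an example, and Section 6 concludes.

**Notation.** A symmetric matrix $F$ is identified with the forms $F(x,x')=x^\top Fx'$ and $F(x)=F(x,x)$. The Euclidean and Frobenius norms are $|\cdot|$, and the operator norm is $|\cdot|_{\rm op}$. The letters $c,C$ and the symbol $O(\cdot)$ stand for absolute constants. On $\mathbb R^{1+n}$ we set
$$J(x)=x_0^2-x_1^2-\dots-x_n^2,\qquad S=\{(1,\xi):|\xi|=1\}.$$
Orthogonal complements in $\mathbb R^{1+n}$ refer to $J$. A *future unit vector* $o$ has $J(o)=1$ and $o_0>0$. It defines a Euclidean norm $|v|_o^2=2J(o,v)^2-J(v)$, which satisfies $|v|\le 2o_0|v|_o$.

## 2. Preliminaries on Sum-of-squares Certificates

We use three known facts.

**Lemma 1.**

(a) (Moré, 1993.) If a quadratic form $M$ is nonnegative on $S$, then $M-\mu J\ge0$ for some real $\mu$.

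(b) (Dette and Studden, 2002.) A symmetric matrix polynomial of degree $k$ that is positive semidefinite on $[-1,1]$ equals $U^\top U+(1-s^2)V^\top V$, where $U(s)$ and $V(s)$ have degree at most $k/2+1$.

(c) (Candès and Plan, 2011.) Let $0<\lambda<1/2$ and $n'\ge Crn\lambda^{-3}$. Let $T:\mathbb R^{n\times n}\to\mathbb R^{n'}$ have independent $\mathcal N(0,1/n')$ entries. With probability at least $1-e^{-1/\lambda}$, all $X,Y$ of rank at most $r$ satisfy
$$|\langle TX,TY\rangle-\langle X,Y\rangle|\le\lambda|X||Y|. \tag{1}$$

The dependence on $\lambda$ in (c) follows from the net argument of that paper. A $c\lambda$-net of the unit matrices of rank at most $2r$ has $(C/\lambda)^{O(rn)}$ points, and each fails with probability at most $2e^{-c\lambda^2n'}$.

Fix polynomial equations $e_j=0$. We write $p\succeq0$ *in degree $k$* if $p$ is a sum of squares plus $\sum h_je_j$, with all terms of degree at most $k$. This is an LMI condition on the coefficients of $p$. It implies $p\ge0$ at every real solution of the equations. We write $\|p\|\le a$ if $a\pm p\succeq0$, and say that $p$ *lies in* $[a,b]$ if $a\preceq p\preceq b$.

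The following rules will be used without comment.

- Certificates can be added and multiplied, and degrees add under multiplication. Hence $\|\cdot\|$ is subadditive. It is submultiplicative because $2(aa'-pp')=(a-p)(a'+p')+(a+p)(a'-p')$.
- For $a>0$, $p^2\preceq a^2$ implies $\|p\|\le a$, because $2a(a\pm p)=a^2-p^2+(a\pm p)^2$.
- If $p$ lies in an interval on which a matrix polynomial $Q(s)$ is positive semidefinite, then $h^\top Q(p)h\succeq0$ for every polynomial vector $h$. By Lemma 1(b), this multiplies the degree by $O(\deg Q)$ and adds $2\deg h$. In particular, scalar polynomial inequalities on the interval can be evaluated at $p$.

## 3. Problem Formulation

Consider a plant
$$x_{k+1}=\mathsf Ax_k+\mathsf Bu_k,\qquad y_k=\mathsf Cx_k+\mathsf Du_k$$
with $m$ inputs and $p$ outputs. A historical record and a recent record are available. Two uncertain signals $w_1,w_2$ obey separate bounds
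$$\begin{bmatrix}1\\w_i\end{bmatrix}^\top\Phi^{(i)}\begin{bmatrix}1\\w_i\end{bmatrix}\ge0,\qquad \Phi^{(i)}_{22}<0,\qquad i=1,2. \tag{2}$$
We cover two settings.

**(a) Noisy historical and recent outputs.** Here $w_1,w_2$ are the output noises of the two records, and $(\mathsf A,\mathsf C)$ is known. This includes finite impulse response plants and plants with known poles. The unknown $\theta\in\mathbb R^q$ collects $\mathsf B$, $\mathsf D$ and the initial states of both records.

**(b) Noisy recent outputs and actuator disturbances** (Xu et al., 2021b). The plant is unknown, but the historical data are exact and persistently exciting, and the recent record is at least as long as the lag. The unknown $\theta\in\mathbb R^q$ parameterizes the affine space of noises $w_1$ and disturbances $w_2$ compatible with the data.

In both settings $w_1,w_2$ are affine in $\theta$. Thus (2) defines a set
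$$\Theta=\{\theta\in\mathbb R^q:p_1(\theta)\ge0,\ p_2(\theta)\ge0\} \tag{3}$$
with concave quadratic polynomials $p_1,p_2$. We assume that $\Theta$ is nonempty and bounded.

For a reference $r$ and weights $Q,R\ge0$, the tracking cost is
$$\sum_{k=0}^{T_e-1}\big((y_k-r_k)^\top Q(y_k-r_k)+u_k^\top Ru_k\big)=\left|E(u)\begin{bmatrix}1\\\theta\end{bmatrix}\right|^2, \tag{4}$$
where $E(u)$ is affine in $u$ and has $T_e(m+p)$ rows. Let $\gamma^*(u)$ be the maximum of (4) over $\Theta$.

**Problem P1.** Given $\varepsilon\in(0,1/2]$, find a small LMI in $u$, $\gamma$ and auxiliary variables that is feasible only if $\gamma\ge\gamma^*(u)$, and is feasible whenever $\gamma\ge(1+\varepsilon)\gamma^*(u)$.

## 4. Robust Controller Design

Sections 4.1–4.4 treat a normalized problem and have their own notation. Let $n\ge3$, $0<\eta\le\eta_0$ and $\Lambda=\log(n/\eta)$. Let $F,G$ be quadratic forms on $\mathbb R^{1+n}$ with
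$$|F|_{\rm op},|G|_{\rm op}\le\tfrac12,\qquad F\ge\eta\ \text{ on }S\cap\{|G|\le\eta\}. \tag{5}$$
We will prove $F(x)+4\eta\succeq0$ modulo equations that do not depend on $F$. Section 4.5 deduces the solution of P1.

### 4.1 Auxiliary Variables

Put $N=\lceil C_0\Lambda\rceil$ and $\lambda=\exp(-C_1\Lambda^2)$. The absolute constants are chosen in this order: $C_0$ large, then $C_1$ large, then $\eta_0$ small.

Let $n_0=n$ and $n_j=\lceil C2^N\lambda^{-3}n_{j-1}\rceil$. For $j=1,\dots,N$, fix maps $T_j:\mathbb R^{n_{j-1}\times n_{j-1}}\to\mathbb R^{n_j}$ satisfying (1) with $r=2^N$. With $x=(1,\xi)$ and $\varphi_0=\xi$, all certificates are taken modulo
$$|\xi|^2=1,\quad G(x)=0,\quad \varphi_j=T_j(\varphi_{j-1}\varphi_{j-1}^\top),\quad|\varphi_j|^2+\pi_j^2=2\qquad(1\le j\le N). \tag{6}$$
There are $\exp(O(\Lambda^3))$ variables. Every real solution of the first two equations extends to a real solution of (6), since (1) gives $|\varphi_j|^2\le(1+\lambda)^{2^j-1}\le2$. The last equation gives
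$$\|v^\top\varphi_j\|\le\sqrt2|v|,\qquad\|\varphi_j^\top X\varphi_j\|\le2|X|_{\rm op}.$$

We write $p\approx p'$ if $\|p-p'\|\le\sqrt\lambda\exp(O(\Lambda^2))$, with an implied constant independent of $C_1$. Choosing $C_1$ large makes these errors smaller than any fixed power of $\eta$.

For a word $\mathsf w=i_1\dots i_k$ in the letters $1,\dots,n$, put $B_{\mathsf w}=B_{i_1}\cdots B_{i_k}$. Also put $B(\xi)=\sum\xi_iB_i$.

**Lemma 2.** Let $B_1,\dots,B_n\in\mathbb R^{D\times D}$ with $D\le2^N$. Suppose that $\sum B_iB_i^\top\le I$ and $\sum_{|\mathsf w|=2^N}|B_{\mathsf w}|^2\le\lambda$. Then there is a polynomial matrix $\Xi$ of degree at most $N$, with entries of norm $\exp(O(\Lambda^2))$, such that
$$(I-B(\xi))\,\Xi\approx I.$$
All certificates involved have degree $O(\Lambda)$.

*Proof.* For $a,b\le D$, define
$$v^0_{ab}=((B_i)_{ab})_{i\le n},\qquad X^j_{ab}=\sum_{l}v^{j-1}_{al}(v^{j-1}_{lb})^\top,\qquad v^j_{ab}=T_jX^j_{ab}.$$
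Each $X^j_{ab}$ has rank at most $D$.

Let $\Gamma_j$ be the matrix with entry $\langle v^j_{ab},v^j_{a'b'}\rangle$ in position $((a,a'),(b,b'))$. The inner products of the $X^j_{ab}$ are then the entries of $\Gamma_{j-1}^2$. Moreover,
$$\Gamma_0^k=\sum_{|\mathsf w|=k}B_{\mathsf w}\otimes B_{\mathsf w}.$$
By Cauchy–Schwarz, this matrix has entries of modulus at most $1$, and at most $\lambda$ when $k=2^N$.

Let $\epsilon_j$ be the largest modulus of an entry of $\Gamma_j-\Gamma_0^{2^j}$. As long as $3D^2\epsilon_{j-1}\le1$, (1) gives $\epsilon_j\le3D^2\epsilon_{j-1}+2\lambda$. By induction, $\epsilon_j\le\lambda(5D^2)^j$. Hence $|v^j_{ab}|^2$ and $|X^j_{ab}|^2$ are at most $2$, and $|v^N_{ab}|^2\le\lambda+\epsilon_N$.

Let $Z_j$ have entries $\langle v^j_{ab},\varphi_j\rangle$. These have norm at most $2$, and we have $Z_0=B(\xi)$ and $Z_N\approx0$. Modulo (6),
$$(Z_j-Z_{j-1}^2)_{ab}=\varphi_{j-1}^\top\big[(T_j^\top T_j-I)X^j_{ab}\big]\varphi_{j-1}.$$
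Taking $Y$ of rank one in (1) shows that the bracket has operator norm at most $\sqrt2\lambda$. So $Z_j\approx Z_{j-1}^2$. The matrix $\Xi=(I+Z_0)\cdots(I+Z_{N-1})$ has entries of norm at most $(3D)^N$, and
$$(I-Z_0)\Xi=I-Z_N+\sum_{j=1}^N(Z_j-Z_{j-1}^2)\prod_{i=j}^{N-1}(I+Z_i)\approx I.\qquad\blacksquare$$

### 4.2 An S-lemma with a Parameter

When a form depends polynomially on $s$, the multiplier in Lemma 1(a) need not. The next lemma replaces the multiplier by a storage function that does.

**Lemma 3.** Let $M_s$ be a quadratic form on $\mathbb R^{1+n}$ that is polynomial of degree $d\ge1$ in $s$. Suppose that $|M_s|_{\rm op}\le1$ and $M_s\ge0$ on $S$ for all $|s|\le1$. For every $\delta\in(0,1/2]$ there are $D\le(2nd/\delta)^C$, a unit vector $e\in\mathbb R^D$, matrices $B_1,\dots,B_n\in\mathbb R^{D\times D}$ and a form $V_s$ on $\mathbb R^D$ such that:

- $\sum B_iB_i^\top\le I$, $e^\top B_i=0$, and $B_{\mathsf w}=0$ whenever $|\mathsf w|\ge D$;
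- $V_s$ is polynomial of degree at most $d$ in $s$, with $|V_s|_{\rm op}\le5$ for $|s|\le1$;
- for all $|s|\le1$, $u_0\in\mathbb R$ and $u_1,\dots,u_n\in\mathbb R^D$,
$$V_s\Big(u_0e+\sum_iB_iu_i\Big)-\sum_iV_s(u_i)\le M_s(u_0,e^\top u_1,\dots,e^\top u_n)+2\delta u_0^2. \tag{7}$$

*Proof. Step 1: removing the multiplier.* Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $e_{\mathsf w}$ indexed by all words. Let $e=e_\emptyset$ and $L_ie_{\mathsf w}=e_{i\mathsf w}$. Then $L_i^\top L_j=\delta_{ij}I$ and $\sum L_iL_i^\top=I-ee^\top$. The $L_i$ act componentwise on $\mathcal F^k$. For an operator $X$ between such spaces, put
$$\partial X=X-\sum_iL_iXL_i^\top.$$

For $y\in\mathcal F$, let $Y_{\mathsf w}=(y_{\mathsf w},y_{\mathsf w1},\dots,y_{\mathsf wn})$ and define
$$H_s(y)=\sum_{\mathsf w}M_s(Y_{\mathsf w})+y_\emptyset^2+\delta|y|^2.$$
For each $|s|\le1$, Lemma 1(a) gives $\mu$ with $M_s-\mu J\ge0$. A diagonal entry shows that $\mu\ge-1$. Since $\sum_{\mathsf w}J(Y_{\mathsf w})=y_\emptyset^2$, we obtain
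$$\delta I\le H_s\le4I,\qquad(\partial H_s)(y)=(M_s+J)(Y_\emptyset)+\delta y_\emptyset^2. \tag{8}$$

*Step 2: a measure of complexity.* Call a subspace *admissible* if it consists of finitely supported vectors and is invariant under every $L_i^\top$. Say that $X$ has *width* at most $r$ if it preserves finite support and the range of $\partial X$ lies in an admissible subspace $\mathcal U_X$ of dimension at most $r$.

Width is clearly subadditive under sums. It is also subadditive under products. Indeed,
$$\partial(XY)=(\partial X)Y+(X-\partial X)\,\partial Y$$
has range in $\mathcal U_X+X\mathcal U_Y$. This subspace is admissible because $L_i^\top X=XL_i^\top+L_i^\top\partial X$.

*Step 3: a Gram operator of small width.* Write $H_{\cos\vartheta}=\sum_{|a|\le d}\hat H_ae^{\mathrm ia\vartheta}$, where $\hat H_{-a}=\hat H_a$ is symmetric. Let $\mathbf T_k=(\hat H_{a-b})_{0\le a,b<k}$. By (8), $\delta I\le\mathbf T_k\le4I$, and every block submatrix of $\mathbf T_k$ has width at most $k(n+1)$.

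For $k\ge d$, let $P_k$ be the Schur complement of $\mathbf T_k$ onto its first $d$ blocks. Put
$$K(y^0,\dots,y^d)=\hat H_0(y^0)+2\sum_{a=1}^d\langle y^0,\hat H_ay^a\rangle.$$
We have $\mathbf T_{k+1}(y^0,\dots,y^k)=K(y^0,\dots,y^d)+\mathbf T_k(y^1,\dots,y^k)$. Minimizing over $y^{d+1},\dots,y^k$ gives
$$P_{k+1}(y^0,\dots,y^{d-1})\le K(y^0,\dots,y^d)+P_k(y^1,\dots,y^d).$$
Average this inequality over $d\le k<d+k_0$, where $k_0=\lceil6(d+1)/\delta\rceil$. The averages of $P_k$ and of $P_{k+1}$ differ by at most $4/k_0$ in norm.

Each $P_k$ involves at most one inverse $X^{-1}$, with $\delta I\le X\le4I$. Replace it by a partial sum of $\frac14\sum_j(I-X/4)^j$. Polynomially many terms in $d/\delta$ give a symmetric operator $P$ within $1/k_0$ of the average of the $P_k$. Consequently, for $\mathbf y=(y^0,\dots,y^d)$,
$$\mathbf S(\mathbf y):=K(\mathbf y)+P(y^1,\dots,y^d)-P(y^0,\dots,y^{d-1})+\frac{\delta}{d+1}|\mathbf y|^2\ge0.$$
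By Step 2, $\mathbf S$ has width at most $(2nd/\delta)^C$.

Extend all forms to Hermitian forms, and let $z=(e^{\mathrm ia\vartheta})_{a=0}^d$. The two terms containing $P$ cancel at $z\otimes y$, so
$$\mathbf S(z\otimes y)=H_{\cos\vartheta}(y)+\delta|y|^2. \tag{9}$$

*Step 4: the storage function.* Choose an admissible $\mathcal U\subset\mathcal F$ of dimension $D\le(2nd/\delta)^C$ that contains $e,e_1,\dots,e_n$ and satisfies $\operatorname{range}(\partial\mathbf S)\subset\mathcal U^{d+1}$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and set $B_i=\Pi L_i|_{\mathcal U}$.

Then $\Pi L_i=B_i\Pi$, $\sum B_iB_i^\top\le I$ and $e^\top B_i=0$. Long products of the $B_i^\top=L_i^\top|_{\mathcal U}$ vanish because supports are finite. The subspaces $\sum_{|\mathsf w|=k}B_{\mathsf w}^\top\mathcal U$ therefore decrease strictly with $k$ until they are zero. So products of length $D$ vanish.

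On $\mathcal U^{d+1}$ define the quadratic form $\mathbf V(\mathbf u)=\inf\{\mathbf S(\mathbf y):\Pi\mathbf y=\mathbf u\}$. Since $\partial\mathbf S$ is symmetric,
$$\mathbf S(\mathbf y)=(\partial\mathbf S)(\Pi\mathbf y)+\sum_i\mathbf S(L_i^\top\mathbf y),\qquad\Pi\mathbf y=\mathbf y_\emptyset\otimes e+\sum_iB_i\Pi L_i^\top\mathbf y.$$
The vectors $\mathbf y_\emptyset$ and $L_i^\top\mathbf y$ can be chosen independently. Taking infima gives
$$\mathbf V(\mathbf u)\le(\partial\mathbf S)(\mathbf u)+\sum_i\mathbf V(\mathbf u_i)\quad\text{whenever}\quad\mathbf u=\mathbf y_\emptyset\otimes e+\sum_iB_i\mathbf u_i.$$
Take $\mathbf y_\emptyset=u_0z$ and $\mathbf u_i=z\otimes u_i$. By (8) and (9), with $s=\cos\vartheta$,
$$(\partial\mathbf S)(\mathbf u)=(M_s+J)(u_0,e^\top u_1,\dots,e^\top u_n)+2\delta u_0^2.$$
This proves (7) for $V_s(u)=\mathbf V(z\otimes u)-(e^\top u)^2$. For real $u$, this is a cosine polynomial of degree at most $d$ in $\vartheta$, hence a polynomial in $s$. Finally, $0\le\mathbf V(z\otimes u)\le\mathbf S(z\otimes u)\le5|u|^2$. $\blacksquare$

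Combining the last two lemmas allows a polynomial to be substituted for the parameter.

**Lemma 4.** Let $M_s$ have degree $O(\log(1/\eta))$ in $s$. Suppose that $|M_s|_{\rm op}\le\eta^{-10}$ and $M_s\ge0$ on $S$ for all $s$ in a compact interval. If a polynomial $p$ lies in this interval in degree $k\ge1$, then $M_p(x)+\eta\succeq0$ in degree $O(k\Lambda)$.

*Proof.* Rescale the interval to $[-1,1]$, and apply Lemma 3 to $\eta^{10}M_s$ with $\delta=\eta^{11}/4$. For large $C_0$ we have $D\le2^N$, so Lemma 2 applies. The vector $\omega=\Xi e$ satisfies $e+B(\xi)\omega\approx\omega$, and hence $e^\top\omega\approx1$.

Evaluate (7) at $s=p$, $u_0=1$ and $u_i=\xi_i\omega$. Since $|\xi|^2=1$, the left side is $\approx0$. The right side is $\approx\eta^{10}(M_p(x)+\eta/2)$. $\blacksquare$

### 4.3 Slicing the Sphere

From now on, $H_t=F+tG$. Call $t$ *separating* if $H_t$ is negative at two points of $S$ where $G$ has opposite signs. By (5), a separating $t$ has $|t|\le1/\eta$. For such $t$ we have $H_t\ge\eta/2$ on $S\cap\{|G|\le\eta^2/2\}$. On $S$, the form $G$ is $2$-Lipschitz and $H_t$ is $(4/\eta)$-Lipschitz.

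**Lemma 5.** Let $t$ be separating.

(i) There is a vector $w=w(t)$ with $J(w)=-1$ such that, writing $x=k+\beta w$ with $k\in w^\perp$,
$$H_t(x)=\mu J(x)+\gamma\,(a(k)-\beta^2). \tag{10}$$
Here $\gamma>0$, and $a$ is a positive semidefinite form on $w^\perp$ whose kernel is spanned by a future unit vector $E$. On $S\cap\{H_t\le0\}$, the sign of $G$ is that of $\beta$.

(ii) If $H_t\le-\eta$ at two points of $S$ where $G$ has opposite signs, then $|w_0|\le C\eta^{-2}$. Moreover, every future unit vector $b\in w^\perp$ with $a(b)\le1$ has $b_0\le C\eta^{-2}$.

By (10), $H_t>0$ on the slice $S\cap w^\perp$. Also, $J^{-1}H_t$ has real spectrum, and its largest eigenvalue $\mu+\gamma$ is simple with eigenvector $w$. Thus $w(t)$ is unique.

*Proof.* Assumption (5) persists when $\eta$ decreases, so we may assume the hypothesis of (ii). Let $H$ be a form close to $H_t$ such that $J^{-1}H$ has distinct eigenvalues. The set $\mathcal N=S\cap\{H\le0\}$ lies in $\{|G|\ge\eta^2/2\}$. It contains points with $H\le-\eta/2$ for both signs of $G$, so it is disconnected.

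We may change $J$-orthonormal bases freely, keeping the first vector future. Such a change acts homeomorphically on the sphere of null rays.

Suppose there is a nonreal pair of eigenvalues. Then $J$ is indefinite on the associated real plane and negative definite on its complement. In a suitable basis,
$$H=\mu J+2hx_0x_1+\sum_{j\ge2}a_jx_j^2,\qquad h>0.$$
On each meridian from the pole $\xi_1=-1$, the condition $H\le0$ is an upper bound on the increasing function $\xi_1/(1-\xi_1^2)$. So $\mathcal N$ is connected, a contradiction.

Hence $H=\mu J+\sum_{j\ge1}a_jx_j^2$ in a suitable basis. The set $\mathcal N$ deformation retracts onto the unit sphere of the coordinates with $a_j\le0$. Since it is disconnected, there is exactly one such coordinate. Its coefficient is negative because $H$ takes negative values on $S$. This gives (10) for $H$. The two components of $\mathcal N$ are distinguished by the sign of $\beta$, and we orient $w$ as in (i).

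Each cap bounded by $S\cap w^\perp$ contains a point with $H\le-\eta/2$, while $H>0$ on its boundary. Its angular radius is therefore at least $c\eta^2$. The cotangents of the two radii are $\pm w_0$, so $|w_0|\le C\eta^{-2}$.

For $b$ as in (ii), the null vectors $b\pm w$ represent points in different components of $\mathcal N$. Their distance on $S$ is $2(b_0^2-w_0^2)^{-1/2}$. It is at least $\eta^2/2$, because $G$ differs by at least $\eta^2$ between them. Thus $b_0\le C\eta^{-2}$.

Taking $b=E$ shows that the diagonalizing bases stay bounded as $H\to H_t$. So $H_t$ is diagonal in a $J$-orthonormal basis, and the last three paragraphs apply to it. $\blacksquare$

The next lemma shows that the slices move analytically, with absolute constants in a suitable frame.

**Lemma 6.** Let $t$ be separating. There are a future unit vector $o\in w(t)^\perp$ with $a(o)\le1$ and a number $\tau>0$ such that, for real $|\zeta|\le c_0$, the value $t+\tau\zeta$ is separating and
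$$w(t+\tau\zeta)=w(t)+\zeta o+\sum_{j\ge2}w^{(j)}\zeta^j,\qquad|w^{(j)}|_o\le C(2c_0)^{-j}. \tag{11}$$
Here $c_0>0$ is an absolute constant.

*Proof.* The form $J'=J-a$ on $w^\perp$ has Lorentz signature. Let $\mathcal K$ be the half of the double cone $\{J'\ge0\}$ that contains $E$. Write
$$G(k+\beta w)=\nu J(k+\beta w)+2\beta\,\ell(k)+G_0(k),$$
with $\ell$ linear. For nonzero $k\in\mathcal K$, the future null vectors $k\pm\sqrt{J(k)}\,w$ satisfy $H_t\le0$. So $G$ has sign $\pm$ at them, that is,
$$|G_0(k)|<2\sqrt{J(k)}\,\ell(k). \tag{12}$$
In particular, $\ell>0$ on $\mathcal K\setminus\{0\}$. By self-duality of $\mathcal K$, we have $\ell=hJ'(o,\cdot)$ for some $h>0$ and some future unit vector $o\in\mathcal K$. Then $a(o)\le1$. Put $\tau=\gamma/h$ and $G_1=G_0/h$.

*A norm in which all the data are bounded.* Let $b=o+E/J(o,E)$. Direct calculation gives
$$3\le J(b)\le4,\qquad a(b)=a(o)\le1,\qquad 2\le J'(b)\le4,\qquad1\le J'(o,b)\le2.$$
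Equip $w^\perp$ with the Euclidean norm $|k|_*^2=2J'(b,k)^2/J'(b)-J'(k)$. In this norm, $J'$ is a standard Lorentz form, $\mathcal K$ is a standard Lorentz cone, and $|o|_*\le2$.

If $J'(b,k)=0$, then $J(b,k)=a(b,k)$. The reverse Cauchy–Schwarz inequality gives
$$J(k)\le J(b,k)^2/J(b)\le a(k)/3.$$
For such $k$ we have $a(k)=J(k)+|k|_*^2$, so $a(k)\le\frac32|k|_*^2$. Since also $a(b)\le1$, both $a$ and $J$ have norm $O(1)$.

By (12), $|G_1(k)|\le C|k|_*^2$ on $\mathcal K$. This cone contains a ball of radius $1/2$ about a unit vector, so $G_1$ has norm $O(1)$ too. Finally, the bounds on $J$ and $o$ give $|k|_o\le C|k|_*$.

*Perturbing the eigenvector.* After subtracting a multiple of $J$ and dividing by $\gamma$, the form $H_{t+\tau\zeta}$ becomes
$$-J'(k)+\zeta\big(2\beta J'(o,k)+G_1(k)\big)-\kappa\,(J(k)-\beta^2),$$
where $\kappa$ is free. For $v\in w^\perp$, the vector $w+v$ is in its kernel if $\kappa=-\zeta J'(o,v)$ and
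$$J'(v,\cdot)=\zeta\big[J'(o,\cdot)+G_1(v,\cdot)+J'(o,v)J(v,\cdot)\big].$$
For complex $|\zeta|\le2c_0$ and small $c_0$, this is a fixed-point equation for a contraction of the complex ball $|v|_*\le1$. Its solution is analytic, with $v=\zeta o+O(\zeta^2)$. Cauchy's estimates give an expansion of the form (11) for $(w+v)/\sqrt{1-J(v)}$.

At the two null vectors $b\pm\sqrt{J(b)}\,w$, we have $H_{t+\tau\zeta}/\gamma=-J'(b)+O(\zeta)<0$. So $t+\tau\zeta$ is separating for real $|\zeta|\le c_0$. By Lemma 5, the largest eigenvalue stays simple on this interval, and our continuous eigenvalue branch must coincide with it. The two null vectors stay on their respective sides of $(w+v)^\perp$, so the orientation also agrees with that of $w(t+\tau\zeta)$. $\blacksquare$

**Lemma 7.** Fix a constant $\alpha>0$. Either $H_t\ge-\eta$ on $S$ for some $t$, or there are separating values $t_1<\dots<t_K$ with $K=O(\log(1/\eta))$ whose vectors $w_i,o_i$ from Lemma 6 satisfy
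$$(o_i)_0\le C\eta^{-2},\qquad|w_{i+1}-w_i|_{o_i}+|o_{i+1}-o_i|_{o_i}\le\alpha/5,$$
$$H_{t_1}\ge-\eta\ \text{ on }S\cap\{J(w_1,x)\ge0\},\qquad H_{t_K}\ge-\eta\ \text{ on }S\cap\{J(w_K,x)\le0\}.$$

*Proof.* Let $t_-$ be the infimum of $-(F+\eta)/G$ over $S\cap\{G<0\}$, and let $t_+$ be its supremum over $S\cap\{G>0\}$. By (5), $t_-\ge-1/\eta$ and $t_+\le1/\eta$, and each is attained if its set is nonempty. If $t_+\le t_-$, any real $t$ between them gives the first alternative.

Otherwise, Lemma 5(ii) applies throughout $[t_-,t_+]$. Start at $t_1=t_-$ and repeatedly advance by a small constant step in the local parameter $\zeta$ of Lemma 6. Shorten the last step so that $t_K=t_+$. The vector $o_{i+1}$ is the normalized derivative $w'=dw/d\zeta$ at the new point. So (11) gives the bound on consecutive differences.

During a step, $w'$ is future, orthogonal to $w$, and has $J(w')\ge1/4$. A future unit vector orthogonal to $w$ has zeroth coordinate at least $\sqrt{1+w_0^2}$. Hence $\operatorname{arsinh}w_0$ increases by at least a constant in every full step. Since $|w_0|\le C\eta^{-2}$, there are $O(\log(1/\eta))$ steps.

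Finally, $H_{t_-}\ge-\eta$ on $S\cap\{G\le0\}$. A point with $J(w_1,x)\ge0$ has $\beta\le0$, so by Lemma 5(i) either $H_{t_-}>0$ or $G<0$ there. The other end is symmetric. $\blacksquare$

### 4.4 Assembling the Certificate

Assume the second alternative of Lemma 7. The constant $\alpha$ will be fixed below.

We can write $J(o_i,x)=(o_i)_0(1-b^\top\xi)$ with $|b|^2\le1-c\eta^4$. For large $C_0$ and small $\eta_0$ we have $|b|^{2^{N+1}}\le\lambda$. So Lemma 2 with $D=1$ gives a polynomial $\rho_i$ such that $J(o_i,x)\rho_i\approx1$. Put
$$[v]_i=J(v,x)\rho_i,\qquad y_i=[w_i]_i.$$
Cauchy–Schwarz and $J(x)=0$ give $J(v,x)^2\preceq2|v|_{o_i}^2J(o_i,x)^2$. Hence $\|[v]_i\|\le2|v|_{o_i}$. Moreover,
$$y_{i+1}-y_i\approx[w_{i+1}-w_i]_i-y_{i+1}[o_{i+1}-o_i]_i.$$
Thus, in degree $O(\Lambda)$,
$$\|y_i\|\le2,\qquad\|y_{i+1}-y_i\|\le\alpha. \tag{13}$$

**Lemma 8.** There is an absolute constant $c_1\in(0,1)$ such that
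$$F(x)+3\eta+\eta^{-8}(y_i-\tilde y)^2\succeq0\quad\text{in degree }O(\Lambda^4) \tag{14}$$
whenever the polynomial $\tilde y$ lies in $[-c_1,c_1]$ in degree $O(\Lambda^2)$. The same holds for the interval $[0,3]$ if $i=1$, and for $[-3,0]$ if $i=K$.

*Proof.* If $J(w)=-1$, every $x\in S$ is within distance $2|J(w,x)|$ of $S\cap w^\perp$. To see this, let $\psi_0$ and $\psi$ be the polar angles of the slice and of $x$. Concavity of the sine on $[0,\pi]$ gives
$$|J(w,x)|=\frac{|\cos\psi_0-\cos\psi|}{\sin\psi_0}\ge\left|\sin\frac{\psi-\psi_0}2\right|.$$
The Lipschitz bound now shows that, for separating $t$ and $x\in S$,
$$H_t(x)\ge-8\eta^{-1}|J(w(t),x)|\ge-\eta/2-32\eta^{-3}J(w(t),x)^2. \tag{15}$$

Drop the index $i$. Let $\bar w(\zeta)$ be the series (11) truncated at degree $d=\lceil20\log_2(1/\eta)\rceil$. For $|\zeta|\le c_0$, the truncation error has Euclidean norm at most $C\eta^{-2}2^{-d}$. By (15), the form
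$$M_\zeta(x)=H_{t+\tau\zeta}(x)+64\eta^{-3}J(\bar w(\zeta),x)^2+\eta x_0^2$$
is nonnegative on $S$ for $|\zeta|\le c_0$. Its norm is $O(\eta^{-7})$.

Next we solve approximately for the slice through $x$. The polynomials $u_j=[w^{(j)}]$ satisfy $\|u_j\|\le C_2^j$ for an absolute constant $C_2$. Let $\zeta(s)=\sum_{k\ge1}\zeta_ks^k$ be the formal solution of
$$s\tilde y+\zeta+\sum_{j=2}^du_j\zeta^j=0.$$
Each $\zeta_k$ has degree at most $2k-1$ in $\tilde y$ and the $u_j$. By induction, $\|\zeta_k\|\le Z_k$, where the scalar series $Z(s)=\sum_{k\ge1} Z_ks^k$ solves
$$Z=c_1s+\sum_{j=2}^d(C_2Z)^j.$$
For small $c_1$, monotone iteration from zero gives $Z(2)\le4c_1$. So $\hat\zeta=\sum_{k\le d}\zeta_k$ has norm at most $2c_1\le c_0$, in degree $O(\Lambda^3)$.

Substituting the truncated series in the formal equation leaves only terms of order $k>d$, of norm at most $Z_k$. Therefore
$$\Big\|\tilde y+\hat\zeta+\sum_{j=2}^du_j\hat\zeta^j\Big\|\le4c_12^{-d}.$$
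Since $J(\bar w(\hat\zeta),x)\approx J(o,x)\big(y+\hat\zeta+\sum u_j\hat\zeta^j\big)$ and $\|J(o,x)\|\le C\eta^{-2}$, it follows that
$$J(\bar w(\hat\zeta),x)^2\preceq C\eta^{-4}(y-\tilde y)^2+\eta^{10}.$$
Lemma 4 gives $M_{\hat\zeta}(x)+\eta\succeq0$. The multiple of $G$ in this expression vanishes modulo (6), and (14) follows.

For $i=1$ and the interval $[0,3]$, use instead
$$M_s(x)=H_{t_1}(x)+64\eta^{-3}J(w-so,x)^2+\eta x_0^2,\qquad0\le s\le3.$$
Where $J(w,x)\ge0$, this is nonnegative by Lemma 7. Elsewhere on $S$ we have $|J(w,x)|\le|J(w-so,x)|$, so it is nonnegative by (15). Apply Lemma 4 with $p=\tilde y$, and use $J(w-\tilde yo,x)\approx J(o,x)(y-\tilde y)$. The case $i=K$ is symmetric. $\blacksquare$

**Proposition 9.** Under (5), $F(x)+4\eta\succeq0$ modulo (6) in degree $O(\Lambda^4)$.

*Proof.* In the first alternative of Lemma 7, Lemma 1(a) suffices. Otherwise take $\alpha=c_1/6$. We join the certificates (14) by a partition of unity.

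*A step polynomial.* Let $L=\lceil C\log(1/\eta)\rceil$ with $C$ large, and put $\delta=4^{-L}$. There is a polynomial $\sigma$ of degree $O(L)$ that maps $[-3,3]$ into $[0,1]$, with $\sigma\le\delta$ on $[-3,0]$ and $\sigma\ge1-\delta$ on $[\alpha,3]$. By Hoeffding's inequality, a Bernstein polynomial of the step at $\alpha/2$ will do. We claim that
$$\|z\|,\|z'\|\le3,\quad z'-z\succeq2\alpha\quad\Longrightarrow\quad\sigma(z)(1-\sigma(z'))\preceq\eta^{10}. \tag{16}$$

Put $A=1+z/4$ and $A'=1+(\alpha-z')/4$. Both lie in $[0,2]$, and $A+A'\preceq2-\alpha/4$. So $0\preceq AA'\preceq(1-\alpha/8)^2$. Univariate inequalities give $\sigma(z)\preceq\delta+A^L$ and $1-\sigma(z')\preceq\delta+(A')^L$. Their product is at most
$$\delta^2+2^{L+1}\delta+(1-\alpha/8)^{2L}\le\eta^{10},$$
which proves (16).

*The weights.* Set $z_0=y_1-2\alpha$, $z_i=y_i$ for $1\le i\le K$, and $z_{K+1}=y_K+3\alpha$. Define
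$$\chi_i=\sigma(z_i)\prod_{j<i}(1-\sigma(z_j))\quad(0\le i\le K+1),\qquad\chi_{K+2}=\prod_{j\le K+1}(1-\sigma(z_j)).$$
Then $\sum\chi_i=1$, and $\chi_i\succeq0$ in degree $O(\Lambda^3)$. Assign a pair $(y,\tilde y)$ to each weight as follows.

| Weight | $y$ | $\tilde y$ | $\tilde y$ lies in | Upper bound on $(y-\tilde y)^2$ |
|---|---|---|---|---|
| $\chi_0$ | $y_1$ | $y\sigma(y)+2\delta$ | $[0,3]$ | $8(1-\sigma(y))+8\delta^2$ |
| $\chi_i$, $1\le i\le K+1$ | $y_{\min(i,K)}$ | $y\,\sigma(y+5\alpha)(1-\sigma(y-5\alpha))$ | $[-c_1,c_1]$ | $4(1-\sigma(y+5\alpha))+4\sigma(y-5\alpha)$ |
| $\chi_{K+2}$ | $y_K$ | $y(1-\sigma(y+\alpha))-2\delta$ | $[-3,0]$ | $8\sigma(y+\alpha)+8\delta^2$ |

The last two columns are univariate inequalities for $y\in[-2,2]$. They are therefore certified in degree $O(\Lambda^2)$.

In the middle row, $\chi_i\preceq\sigma(z_i)$ and $\chi_i\preceq1-\sigma(z_{i-1})$. By (13), both $z_i$ and $z_{i-1}$ are within $3\alpha$ of $y$. In the other rows, $\chi_0=\sigma(y-2\alpha)$ and $\chi_{K+2}\preceq1-\sigma(y+3\alpha)$. In every case, (16) gives $\chi_i(y-\tilde y)^2\preceq9\eta^{10}$.

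Multiply each certificate (14) by its weight and add. This gives
$$F(x)+3\eta+9(K+3)\eta^2\succeq0,$$
and $9(K+3)\eta\le1$ for small $\eta_0$. $\blacksquare$

### 4.5 Main Result

We first obtain the nearly lossless S-lemma. The *size* of an LMI bounds its order and its numbers of auxiliary variables and linear equations.

**Theorem 10.** Let $\Theta\subset\mathbb R^q$ be a nonempty bounded set defined by two concave quadratic inequalities as in (3), and let $\varepsilon\in(0,1/2]$. There is a cone $\mathcal C_\varepsilon$ of quadratic polynomials, described by an LMI of size $\exp(O(\log^7(q/\varepsilon)))$ with auxiliary variables, such that:

1. every $f\in\mathcal C_\varepsilon$ is nonnegative on $\Theta$;
2. every quadratic $f$ with $\min_\Theta f\ge\varepsilon\max_\Theta f\ge0$ belongs to $\mathcal C_\varepsilon$.

*Proof. Normalization.* The case of a single point is trivial. Otherwise restrict to the affine hull of $\Theta$, and replace any $p_i$ that vanishes identically there by $1$. Then $p_1p_2$ has a positive maximum on $\Theta$. Move a maximizer to the origin and rescale the $p_i$. The optimality condition gives
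$$p_1=1+b^\top\theta-A_1(\theta),\qquad p_2=1-b^\top\theta-A_2(\theta),\qquad A_1,A_2\ge0.$$
Since $\Theta$ is bounded, we can choose coordinates with $A_1+A_2+bb^\top=I$. On $\Theta$ we have $|b^\top\theta|\le1$ and $|\theta|^2\le3$. Also, $\Theta$ contains the ball of radius $1/2$.

*Passing to a sphere.* Let $\kappa=c\varepsilon$ and $n=q+2$. Introduce scalars $s_1,s_2$, and choose linear coordinates $\xi\in\mathbb R^n$ for $(\theta,s_1,s_2)$ such that
$$(2+\kappa)|\xi|^2=(A_1+A_2)(\theta)+\kappa(b^\top\theta)^2+s_1^2+s_2^2.$$
On $S$ we have $|\theta|^2+s_1^2+s_2^2\le3/\kappa$ and
$$\big(p_1+\kappa(1-(b^\top\theta)^2)-s_1^2\big)+\big(p_2-s_2^2\big)=0. \tag{17}$$
Let $G(1,\xi)=c'\kappa(p_2-s_2^2)$, with $c'$ small enough that $|G|_{\rm op}\le1/2$. Let $\eta=c''\varepsilon^2$ with $c''$ small.

Define $\mathcal C_\varepsilon$ as the set of quadratics $f(\theta)$ that satisfy $f\succeq0$ modulo (6), in the degree given by Proposition 9. There are $\exp(O(\Lambda^3))$ variables and the degree is $O(\Lambda^4)$. The size is therefore $\exp(O(\Lambda^7))$, where $\Lambda=O(\log(q/\varepsilon))$.

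*Property 1.* For $\theta\in\Theta$, real $s_1,s_2$ can be chosen so that both brackets in (17) vanish. This point extends to a real solution of (6). Hence $f(\theta)\ge0$ for every $f\in\mathcal C_\varepsilon$.

*Property 2.* For $f\ne0$, scale so that $\varepsilon\le f\le1$ on $\Theta$. The matrix of $f$ then has operator norm $O(1)$, since $\Theta$ contains the ball of radius $1/2$.

Consider a point of $S$ with $|G|\le\eta$. There $|p_2-s_2^2|\le\kappa$, so $p_1,p_2\ge-2\kappa$ by (17). Concavity and $p_i(0)=1$ give $\theta/(1+2\kappa)\in\Theta$. Hence $f(\theta)\ge\varepsilon-C\kappa\ge\varepsilon/2$.

For small $c'$ and $c''$, the form $F(1,\xi)=c'\kappa f(\theta)-4\eta$ therefore satisfies (5). Proposition 9 gives $f\in\mathcal C_\varepsilon$. $\blacksquare$

**Theorem 11.** In either setting of Section 3, suppose that $\Theta$ is nonempty and bounded, and let $\varepsilon\in(0,1/2]$. Then P1 is solved by
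$$\begin{bmatrix}W&E(u)^\top\\E(u)&I\end{bmatrix}\ge0,\qquad\gamma-\begin{bmatrix}1\\\theta\end{bmatrix}^\top W\begin{bmatrix}1\\\theta\end{bmatrix}\in\mathcal C_{\varepsilon/2}, \tag{18}$$
where $W$ is an auxiliary symmetric matrix. The first LMI has order $q+1+T_e(m+p)$. The second has size $\exp(O(\log^7(q/\varepsilon)))$.

*Proof.* If (18) holds, then $W\ge E(u)^\top E(u)$, and property 1 gives $\gamma\ge\gamma^*(u)$.

Conversely, let $\gamma\ge(1+\varepsilon)\gamma^*(u)$ and take $W=E(u)^\top E(u)$. On $\Theta$, the polynomial in (18) takes values between $\varepsilon\gamma/2$ and $\gamma$. So property 2 applies. $\blacksquare$

**Remark 12.** The guarantee holds for each input separately. Minimizing $\gamma$ subject to (18) and any constraints on $u$ therefore gives the constrained min-max cost within a factor $1+\varepsilon$.

**Remark 13.** The LMI is a sum-of-squares program for the equations (6). The slices and storage functions appear only in the proof. The maps $T_j$ depend only on the dimension and on $\varepsilon$. They can be drawn once from a Gaussian distribution. With probability at least $1-Ne^{-1/\lambda}$, they then work for all data sets of that dimension.

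**Remark 14.** Theorem 10 also gives a relaxation of the two-trust-region problem whose cone does not depend on the objective. For every quadratic $f$, the number $\sup\{\beta:f-\beta\in\mathcal C_{\varepsilon/2}\}$ is a lower bound on $\min_\Theta f$, with error at most $\varepsilon(\max_\Theta f-\min_\Theta f)$.

## 5. Example

The LMI (18) is too large for numerical experiments, so we compare it with the usual design by hand.

Consider $y=\theta u$ with $T_e=1$, $r=Q=1$ and $R=0$. Let $L>1$. Each record has one sample with unit input. The measured outputs are $\sqrt L\pm(L-1)/2$, and both noises are bounded by $(L+1)/2$. With $\phi=\theta-\sqrt L$,
$$p_{1,2}=L\pm(L-1)\phi-\phi^2,\qquad\Theta=\{|\phi|\le1\}.$$
The input $u=1/\sqrt L$ has worst-case cost $1/L$.

The two-multiplier LMI requires, for some $\mu_1,\mu_2\ge0$,
$$\gamma-(\theta u-1)^2-\mu_1p_1-\mu_2p_2\ge0\quad\text{for all }\theta.$$
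Both $p_i$ average to zero over $\phi=\pm\sqrt L$, and one of these points is $\theta=0$. So $\gamma\ge1/2$ for every $u$, a loss of at least a factor $L/2$. By Theorem 11, (18) certifies the cost $(1+\varepsilon)/L$ with a size independent of $L$.

## 6. Conclusion

When the unknowns enter affinely and two quadratic noise bounds confine them to a bounded set, worst-case tracking has an LMI formulation with arbitrarily small conservatism and quasi-polynomial size. We did not try to optimize the exponent $7$, and we do not know whether size polynomial in $q/\varepsilon$ is possible. The proof does not cover three bounds, or noisy historical data from plants with unknown poles.

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

W. Ai and S. Zhang. Strong duality for the CDT subproblem: a necessary and sufficient condition. *SIAM J. Optim.*, 19, 2009.

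A. Beck and Y. C. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. *SIAM J. Optim.*, 17, 2006.

D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.*, 26, 2016.

G. Blekherman and A. Dunbar. A topological approach to simple descriptions of convex hulls of sets defined by three quadrics. Preprint, 2024.

S. Burer. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. arXiv:2303.01624, 2023.

S. Burer and K. M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM J. Optim.*, 23, 2013.

S. Burer and K. M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2011.

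H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra Appl.*, 345, 2002.

M. A. Dritschel. On factorization of trigonometric polynomials. *Integral Equations Operator Theory*, 49, 2004.

J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11, 2001.

I. Markovsky and P. Rapisarda. Data-driven simulation and control. *Int. J. Control*, 81, 2008.

J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4, 1994.

S. McCullough. Factorization of operator-valued polynomials in several non-commuting variables. *Linear Algebra Appl.*, 326, 2001.

J. J. Moré. Generalizations of the trust region problem. *Optim. Methods Softw.*, 2, 1993.

OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

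I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49, 2007.

G. Popescu. Multi-analytic operators on Fock spaces. *Math. Ann.*, 303, 1995.

E. Rozenman and S. Vadhan. Derandomized squaring of graphs. *RANDOM*, 2005.

J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 54, 2005.

L. Xu, M. S. Turan, B. Guo, and G. Ferrari-Trecate. Non-conservative design of robust tracking controllers based on input-output data. arXiv:2101.00488, 2021a.

L. Xu, M. S. Turan, B. Guo, and G. Ferrari-Trecate. A data-driven convex programming approach to worst-case robust tracking controller design. arXiv:2102.11918, 2021b.
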